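# On the pointwise convergence of the randomized SVD in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied to an integral operator, the infinite-dimensional randomized SVD of Kressner, Persson, and Uschmajew produces separable approximations of the kernel, which converge in $L^2$ as samples are added. We ask whether they converge pointwise, and show that randomization acts as a summation method. For every square-integrable kernel, with probability one and up to a null set, the randomized SVD converges exactly where the singular value expansion is Cesàro summable. In particular, it converges almost everywhere if $\sum_j\sigma_j^2(\log\log j)^2<\infty$, and we prove a corresponding error bound with the supremum over the sample size inside the norm. The weight $(\log\log j)^2$ is optimal, even for continuous kernels. We also construct a continuous kernel whose truncated SVD diverges almost everywhere while its randomized SVD converges almost everywhere. For uniform convergence the comparison can be reversed: Mercer's theorem fails for the randomized SVD.

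**MSC Classes.** 65F55, 68W20, 42C15

## 1 Introduction

The randomized SVD [8] approximates a matrix by projecting it onto the span of a few random vectors from its range. This paper concerns the analogous method for an integral operator
$$\mathcal A:L^2(D_y)\to L^2(D_x),\qquad [\mathcal Af](x)=\int_{D_y}\kappa(x,y)f(y)\,\mathrm dy,$$
with kernel $\kappa\in L^2(D_x\times D_y)$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Following work by Boullé and Townsend [2], Kressner, Persson, and Uschmajew [12] proposed to draw the vectors from the Gaussian measure $\mathcal N(0,\mathcal A\mathcal A^*)$. Let $P_r$ be the orthogonal projector onto the span of $r$ samples, and let $\widehat\kappa_r$ be the kernel of $P_r\mathcal A$. Writing $\|\cdot\|$ for the $L^2$ norm, [12, Theorem 2] states that
$$\mathbb E\|\kappa-\widehat\kappa_{k+p}\|^2\le\Big(1+\frac{k}{p-1}\Big)\sum_{j>k}\sigma_j^2,\qquad p\ge2.\tag{1.1}$$
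Such bounds have since been sharpened [6] and extended to other distributions [14]. For matrices, there are also entrywise bounds at a fixed rank in signal-plus-noise models [16].

The output $\widehat\kappa_r$ is a function of two variables, and the method is commonly run by adding samples one after another. It is therefore natural to ask: *do the values $\widehat\kappa_r(x,y)$ converge to $\kappa(x,y)$?* To our knowledge, this has not been studied.

For the truncated SVD, the question is classical and goes back to Mercer. Jeong and Townsend [9] review its history and prove almost everywhere (a.e.) convergence when $\sigma_j=O(j^{-\alpha})$ with $\alpha>1/2$. More generally, the Rademacher–Menshov theorem gives a.e. convergence if $\sum_j\sigma_j^2\log^2j<\infty$. Some condition is needed. For a periodic convolution kernel, the SVD orders a Fourier series by the size of its coefficients, and Körner [11] showed that the result can diverge a.e.

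One might expect the randomized SVD to behave worse, since its $L^2$ error is larger. On the other hand, random permutations [7] and rotations [13] are known to improve the convergence of orthogonal series, and $\mathbb EP_r$ resembles a Tikhonov filter when the stable rank is large [5]. These results do not apply directly. The basis generated by the randomized SVD is not uniformly distributed, and we wish to assume nothing about the spectrum.

### 1.1 Contribution and outline

We obtain the following results.

1. In Section 3, we determine the set of convergence for every $L^2$ kernel. Almost surely and at almost every point, $\widehat\kappa_r$ has the same limit points as the Cesàro means of the truncated SVD (Theorem 5). This rests on an oscillation inequality with an absolute constant (Theorem 4).
2. We prove a version of (1.1) that controls all larger sample sizes simultaneously (Theorem 6). It gives a.e. convergence when $\sum_j\sigma_j^2(\log\log j)^2<\infty$.
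3. In Section 4, we show that no weight of smaller order suffices. We also show that the randomized SVD can converge a.e. when the truncated SVD diverges a.e. (Theorem 9). Both examples are continuous kernels on $[0,1]^2$.
4. Section 5 treats positive semi-definite kernels, for which Mercer's theorem extends to the Nyström approximation but not to the randomized SVD.

## 2 Preliminaries

The domains $D_x,D_y$ are $\sigma$-finite measure spaces with separable real $L^2$ spaces. Finite sets are allowed, so matrices are included. The letter $C$ denotes absolute constants. We write $(u\otimes v)(x,y)=u(x)v(y)$ and recall that $\|\mathcal A\|_{\mathrm{HS}}=\|\kappa\|$.

### 2.1 Orthogonal series

We use the Rademacher–Menshov theorem in the following form [1, 10]: if $f_1,f_2,\dots$ are orthogonal in $L^2$, then
$$\Big\|\sup_n|f_1+\dots+f_n|\Big\|^2\le C\sum_l\|f_l\|^2\log_2^2(l+1).\tag{2.1}$$
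We also use repeatedly that $\sum_n\|g_n\|^2<\infty$ implies $g_n\to0$ a.e.

### 2.2 Truncations of the SVD

Given an SVD of $\mathcal A$ with singular vectors $u_j,v_j$, the truncations and their Cesàro means are
$$\kappa_k=\sum_{j\le k}\sigma_j\,u_j\otimes v_j,\qquad\overline\kappa_k=\frac{\kappa_1+\dots+\kappa_k}{k}.$$
For $m\in\mathbb Z$, let $k_m=\#\{j:\sigma_j^2>2^{-m}\}$. Exchanging the order of summation shows that
$$\sum_m2^{-m}k_m\le2\|\kappa\|^2,\qquad\sum_m2^m\sum_{j>k_m}\sigma_j^4\le2\|\kappa\|^2.\tag{2.2}$$
We call two sequences of kernels *equiconvergent* if, at almost every point, they have the same set of limit points in $[-\infty,\infty]$.

**Lemma 1.** *It holds that $\|\sup_m|\kappa_{k_m}|\|\le\|\sup_{n\ge0}|\kappa_{2^n}|\|+\sqrt2\|\kappa\|$. If $\mathcal A$ has infinite rank, then $(\kappa_{k_m})_{m\ge0}$, $(\kappa_{2^n})_{n\ge0}$, and $(\overline\kappa_k)_{k\ge1}$ are equiconvergent.*

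*Proof.* Given $m$ with $k_m\ge1$, choose $n$ with $k_m\le2^n<2k_m$. Then $\|\kappa_{2^n}-\kappa_{k_m}\|^2\le2^{-m}k_m$, which is summable by (2.2). This gives the first claim. Conversely, given $n$, choose $m$ with $2^{-m-1}<\sigma_{2^n}^2\le2^{-m}$. Then $\|\kappa_{2^n}-\kappa_{k_m}\|^2\le2^{n+1}\sigma_{2^n}^2$, which is summable by Cauchy condensation. In both directions the chosen index tends to infinity, so the first two sequences are equiconvergent.

The comparison with $\overline\kappa_k$ is the classical argument of Kolmogorov and Kaczmarz [1]. From $\overline\kappa_k=\sum_{j\le k}(1-\frac{j-1}k)\sigma_ju_j\otimes v_j$ we obtain
$$\sum_n\|\kappa_{2^n}-\overline\kappa_{2^n}\|^2+\sum_kk\|\overline\kappa_{k+1}-\overline\kappa_k\|^2\le\sum_{j\ge2}j^2\sigma_j^2\Big(\sum_{2^n\ge j}4^{-n}+\sum_{k\ge j-1}k^{-3}\Big)<\infty.$$
For $2^n\le k\le2^{n+1}$, the Cauchy–Schwarz inequality bounds $|\overline\kappa_k-\overline\kappa_{2^n}|^2$ by $\sum_{l\ge2^n}l|\overline\kappa_{l+1}-\overline\kappa_l|^2$, which tends to zero a.e. ∎

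## 3 Pointwise convergence of the randomized SVD

### 3.1 Algorithm

We state the method of [12] in incremental form, so that all sample sizes are realized on one probability space.

> **Algorithm 1** (Incremental infinite-dimensional randomized SVD)
>
> Set $P_0=0$ and $\widehat\kappa_0=0$. For $i=1,2,\dots$:
> 1. Draw $z_i\sim\mathcal N(0,\mathcal A\mathcal A^*)$, independently of the earlier samples.
> 2. Normalize $(\mathrm{Id}-P_{i-1})z_i$ to obtain a unit vector $q_i$.
> 3. Set $P_i=P_{i-1}+q_iq_i^*$ and $\widehat\kappa_i=\widehat\kappa_{i-1}+q_i\otimes\mathcal A^*q_i$.

If $\mathcal A$ has finite rank, the algorithm almost surely recovers $\kappa$ after $\operatorname{rank}\mathcal A$ steps. In that case, sums over $i$ end there and we set $\widehat\kappa_r=\kappa$ for all larger $r$.

### 3.2 Analysis of Algorithm 1

As in the analysis of randomly pivoted Cholesky [4], we follow the residual one step at a time. The first lemma describes the mean of a single step.

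**Lemma 2.** *Let $R\ne0$ be a positive semi-definite trace-class operator, $h=1/\operatorname{Tr}R$, and $M=\mathbb E[zz^*/\|z\|^2]$ for $z\sim\mathcal N(0,R)$. Then*
$$M\succeq\tfrac13hR,\qquad\operatorname{Tr}M^2\le9h^2\operatorname{Tr}R^2,\qquad\operatorname{Tr}(M^2R)\le9h^2\operatorname{Tr}R^3.$$

*Proof.* Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $R$, and let $\xi_j$ be the corresponding coordinates of $z$. By sign symmetry, $M$ is diagonal in this basis. Its entries $m_j=\mathbb E[\xi_j^2/\|z\|^2]$ sum to one. The first claim follows from
$$\mu_j^2=(\mathbb E\xi_j^2)^2\le m_j\,\mathbb E[\xi_j^2\|z\|^2]=m_j\mu_j(h^{-1}+2\mu_j)\le3m_j\mu_j/h.$$
If $3h\mu_1\ge1$, the other two claims follow from $\operatorname{Tr}M^2\le1$ and $\operatorname{Tr}(M^2R)\le\mu_1$. Otherwise, Bernoulli's inequality gives $1+2t\mu_l\ge(1+\frac{2t}{3h})^{3h\mu_l}$ for all $l$ and $t\ge0$. Therefore
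$$m_j=\int_0^\infty\mathbb E\big[\xi_j^2e^{-t\|z\|^2}\big]\mathrm dt\le\mu_j\int_0^\infty\prod_l(1+2t\mu_l)^{-1/2}\,\mathrm dt\le\mu_j\int_0^\infty\Big(1+\frac{2t}{3h}\Big)^{-3/2}\mathrm dt=3h\mu_j,$$
which again gives both claims. ∎

The main idea is to measure progress by a clock that depends on the residual. Let $\mathbb E_i$ denote expectation conditional on $z_1,\dots,z_{i-1}$, and define
$$R_i=(\mathrm{Id}-P_{i-1})\mathcal A\mathcal A^*(\mathrm{Id}-P_{i-1}),\qquad M_i=\mathbb E_i[q_iq_i^*],\qquad F_i=\operatorname{Tr}R_i^2,$$
$$h_i=\frac1{\operatorname{Tr}R_i}=\frac1{\|\kappa-\widehat\kappa_{i-1}\|^2},\qquad s_i=h_1+\dots+h_i,\qquad s_0=0.$$
All these quantities are determined by $z_1,\dots,z_{i-1}$. Conditionally, $(\mathrm{Id}-P_{i-1})z_i\sim\mathcal N(0,R_i)$, so Lemma 2 applies to $R_i$ and $M_i$.

Since $R_{i+1}=(\mathrm{Id}-q_iq_i^*)R_i(\mathrm{Id}-q_iq_i^*)$, we have
$$F_i-F_{i+1}=2\|R_iq_i\|^2-(q_i^*R_iq_i)^2\ge\|R_iq_i\|^2.\tag{3.1}$$
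Define $F(s)=F_i$ for $s_{i-1}\le s<s_i$, with $F(s)=0$ after termination. By (3.1), this function is nonincreasing.

**Lemma 3.** *It holds that*
$$\mathbb E\int_0^\infty F(s)\,\mathrm ds=\mathbb E\sum_ih_iF_i\le3\|\kappa\|^2,\qquad\mathbb E\sum_i\frac{s_i}{h_i}\|M_i\mathcal A\|_{\mathrm{HS}}^2\le81\|\kappa\|^2.$$

*Proof.* By Lemma 2, $\mathbb E_i\|\mathcal A^*q_i\|^2=\operatorname{Tr}(M_iR_i)\ge h_iF_i/3$. The first bound follows because $\sum_i\|\mathcal A^*q_i\|^2\le\|\kappa\|^2$.

Using $M_i=M_i(\mathrm{Id}-P_{i-1})$, Lemma 2, and (3.1), we obtain
$$\|M_i\mathcal A\|_{\mathrm{HS}}^2=\operatorname{Tr}(M_i^2R_i)\le9h_i^2\operatorname{Tr}R_i^3\le27h_i\operatorname{Tr}(M_iR_i^2)\le27h_i\,\mathbb E_i[F_i-F_{i+1}].$$
Multiply by $s_i/h_i$, take expectations, and use $\sum_is_i(F_i-F_{i+1})\le\sum_ih_iF_i$. ∎

We now show that, at time $s$ on this clock, the randomized SVD stays close to the SVD truncated at $\sigma_j^2\approx1/s$. For $m\in\mathbb Z$, let
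$$\tau_m=\max\{i\ge0:s_i\le2^m\}.$$
This is finite because $h_i\ge\|\kappa\|^{-2}$. It vanishes for sufficiently negative $m$ and tends to $\operatorname{rank}\mathcal A$ as $m\to\infty$.

**Theorem 4.** *For every nonzero $\kappa\in L^2(D_x\times D_y)$, Algorithm 1 satisfies*
$$\mathbb E\sum_{m\in\mathbb Z}\Big\|\max_{\tau_m\le r\le\tau_{m+1}}|\widehat\kappa_r-\kappa_{k_m}|\Big\|^2\le400\,\|\kappa\|^2.$$

*Proof.* Let $\eta_i$ and $\delta_i$ be the kernels of $(q_iq_i^*-M_i)\mathcal A$ and $M_i\mathcal A$, respectively. For $\tau_m\le r\le\tau_{m+1}$,
$$\widehat\kappa_r-\kappa_{k_m}=\sum_{\tau_m<i\le r}\eta_i+\sum_{\tau_m<i\le r}\delta_i+(\widehat\kappa_{\tau_m}-\kappa_{k_m}).\tag{3.2}$$
We bound the left-hand side of the theorem for each of these three terms separately. Put $I_m=\{i:2^m<s_i\le2^{m+1}\}=\{i:\tau_m<i\le\tau_{m+1}\}$.

*First term.* The event $i\in I_m$ is determined by $z_1,\dots,z_{i-1}$. By Fubini's theorem, $\mathbf 1_{i\in I_m}\eta_i(x,y)$ is therefore a sequence of martingale differences for almost every $(x,y)$. We apply Doob's $L^2$ inequality at each such point, integrate, and sum over $m$. This gives the bound
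$$4\sum_i\mathbb E\|\eta_i\|^2\le4\,\mathbb E\sum_i\|\mathcal A^*q_i\|^2\le4\|\kappa\|^2.$$

*Second term.* Since $\sum_{i\in I_m}h_i/s_i\le2^{-m}s_{\tau_{m+1}}\le2$, we have
$$\Big\|\sum_{i\in I_m}|\delta_i|\Big\|^2\le2\sum_{i\in I_m}\frac{s_i}{h_i}\|\delta_i\|^2.$$
By Lemma 3, the expected sum over $m$ is at most $162\|\kappa\|^2$.

*Third term.* Let $\Pi_m$ be the orthogonal projector onto $\operatorname{span}\{v_1,\dots,v_{k_m}\}$. Then
$$\|\widehat\kappa_{\tau_m}-\kappa_{k_m}\|^2=\|(\mathrm{Id}-P_{\tau_m})\mathcal A\Pi_m\|_{\mathrm{HS}}^2+\|P_{\tau_m}\mathcal A(\mathrm{Id}-\Pi_m)\|_{\mathrm{HS}}^2=:a_m+b_m.$$
We will use that $\sum_m2^mf(2^m)\le2\int_0^\infty f$ for nonincreasing $f\ge0$.

The Cauchy–Schwarz inequality for the trace gives $a_m\le(k_mF_{\tau_m+1})^{1/2}=(k_mF(2^m))^{1/2}$. Hence, by (2.2) and Lemma 3,
$$\mathbb E\sum_ma_m\le\Big(\sum_m2^{-m}k_m\Big)^{1/2}\Big(\mathbb E\sum_m2^mF(2^m)\Big)^{1/2}\le2\sqrt3\,\|\kappa\|^2.$$

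To bound $b_m$, set $T_m=\mathcal A(\mathrm{Id}-\Pi_m)\mathcal A^*$ and $H(s)=s^{-1}\int_0^sF^{1/2}$. We have $b_m=\sum_{i:s_i\le2^m}q_i^*T_mq_i$. Conditioning each term on the earlier samples and using $\|M_i\|_{\mathrm{HS}}\le3h_iF_i^{1/2}$ from Lemma 2 yields
$$\mathbb Eb_m=\mathbb E\sum_{i:s_i\le2^m}\operatorname{Tr}(M_iT_m)\le3\|T_m\|_{\mathrm{HS}}\,2^m\,\mathbb EH(2^m).$$
The function $H$ is nonincreasing, and $\int H^2\le4\int F$ by Hardy's inequality. Since $\|T_m\|_{\mathrm{HS}}^2=\sum_{j>k_m}\sigma_j^4$, we conclude from (2.2) and Lemma 3 that
$$\mathbb E\sum_mb_m\le3\Big(\sum_m2^m\|T_m\|_{\mathrm{HS}}^2\Big)^{1/2}\Big(8\,\mathbb E\int_0^\infty F\Big)^{1/2}\le12\sqrt3\,\|\kappa\|^2.$$

The theorem follows from (3.2) and Minkowski's inequality, because $2+\sqrt{162}+(14\sqrt3)^{1/2}<20$. ∎

**Theorem 5.** *Let $\kappa\in L^2(D_x\times D_y)$ have infinite rank. Almost surely, $(\widehat\kappa_r)_r$ is equiconvergent with $(\overline\kappa_k)_k$ and with $(\kappa_{2^n})_n$. In particular, almost surely and for almost every $(x,y)$,*
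$$\widehat\kappa_r(x,y)\to\kappa(x,y)\quad\Longleftrightarrow\quad\frac1k\sum_{l=1}^k\kappa_l(x,y)\to\kappa(x,y).$$

*Proof.* By Theorem 4, almost surely $\max_{\tau_m\le r\le\tau_{m+1}}|\widehat\kappa_r-\kappa_{k_m}|\to0$ a.e. as $m\to\infty$. The $\tau_m$ are finite and tend to infinity, so $(\widehat\kappa_r)_r$ and $(\kappa_{k_m})_{m\ge0}$ are equiconvergent. Now apply Lemma 1. ∎

Thus, up to null sets, the set of convergence does not depend on the samples, and it contains the set on which the truncated SVD converges.

### 3.3 An error bound for all sample sizes simultaneously

For $t\ge1$, write $\operatorname{LL}(t)=\log_2\log_2(4t)$, so that $\operatorname{LL}(t)\ge1$.

**Theorem 6.** *For every $k\ge1$, Algorithm 1 satisfies*
$$\mathbb E\Big\|\sup_{r>3k}|\kappa-\widehat\kappa_r|\Big\|^2\le C\sum_{j>k}\sigma_j^2\operatorname{LL}(j/k)^2.\tag{3.3}$$
*Consequently, if $\sum_j\sigma_j^2\operatorname{LL}(j)^2<\infty$, then almost surely $\widehat\kappa_r\to\kappa$ a.e.*

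*Proof.* Theorem 4 and Lemma 1 show that every kernel satisfies
$$\Big(\mathbb E\big\|\sup_r|\widehat\kappa_r|\big\|^2\Big)^{1/2}\le22\|\kappa\|+\big\|\sup_n|\kappa_{2^n}|\big\|.\tag{3.4}$$
Conditionally on the first $r$ samples, the remaining steps are those of Algorithm 1 applied to $(\mathrm{Id}-P_r)\mathcal A$. We may assume that $\operatorname{rank}\mathcal A>3k+1$, and we apply (3.4) conditionally to $\beta=\kappa-\widehat\kappa_{3k+1}$. Let $E=\|\kappa-\widehat\kappa_{2k+1}\|^2$. Then $\|\beta\|^2\le E$, and $\mathbb EE\le2\sum_{j>k}\sigma_j^2$ by (1.1). It remains to bound $\sup_n|\beta_{2^n}|$, where $\beta_l$ is the truncated SVD of $\beta$.

Choose $n_0$ with $k\le2^{n_0}<2k$. The singular values of $\beta$ do not exceed those of $\kappa$. Applying (2.1) to the blocks $\beta_{2^{n_0+l}}-\beta_{2^{n_0+l-1}}$, $l\ge1$, therefore bounds $\|\sup_{n>n_0}|\beta_{2^n}-\beta_{2^{n_0}}|\|^2$ by the right-hand side of (3.3).

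The fourth powers of the singular values of $\beta$ sum to $F_{3k+2}$. Hence a block of at most $2^n$ terms has norm at most $(2^nF_{3k+2})^{1/4}$, and the triangle inequality gives
$$\big\|\max_{n\le n_0}|\beta_{2^n}|\big\|^2\le C(kF_{3k+2})^{1/2}.$$
For $2k+2\le i\le3k+1$, we have $h_i\ge1/E$ and $F_i\ge F_{3k+2}$. Thus $kF_{3k+2}\le E\sum_{i\ge2k+2}h_iF_i$. By Lemma 3, applied conditionally after $2k+1$ steps, this last sum has expectation at most $3\,\mathbb EE$. The Cauchy–Schwarz inequality now gives $\mathbb E(kF_{3k+2})^{1/2}\le\sqrt3\,\mathbb EE$, which proves (3.3).

Under the stated condition, the right-hand side of (3.3) tends to zero. Since the supremum decreases with $k$, convergence follows. ∎

Let us compare this with what (2.1) gives for the truncated SVD. If $\sigma_j\asymp j^{-\alpha}$ with $\alpha>1/2$, then (3.3) is of the order of the squared best rank-$k$ error, whereas (2.1) loses a factor $\log^2k$. If $\sigma_j^2\asymp j^{-1}\log^{-\gamma}j$, then (2.1) requires $\gamma>3$. Theorem 6 requires only $\gamma>1$, which is the Hilbert–Schmidt condition itself.

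## 4 Optimality of the condition

By theorems of Kaczmarz and Menshov, $(\log\log j)^2$ is the optimal weight for Cesàro summability of *general* orthogonal series [1]. Their examples do not settle our problem. The terms of an SVD are products of two orthonormal systems, and their order is forced by the size of the coefficients. We first construct matrices that meet these constraints and then assemble them into continuous kernels.

### 4.1 A finite-dimensional construction

Let $G=\mathbb F_3^b$, $N=3^b$, and $\zeta=e^{2\pi\mathrm i/3}$. Order $G$ lexicographically with $0<1<2$, and let $\iota(j)\in\{0,\dots,N-1\}$ be the position of $j\in G$. For a function $\rho:G\to\mathbb F_3$, set
$$\varphi(a)=\frac1N\sum_{\theta\in G}\zeta^{\rho(\theta)+a\cdot\theta},\qquad a\in G.$$
The next lemma, proved in Appendix A, realizes the translates of $\varphi$ as the entries of blocks of an SVD with prescribed singular values.

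**Lemma 7.** *For every $\rho$ and every integer $t\ge0$, there are nonzero complex square matrices $K_j$, $j\in G$, of a common order at most $\exp(C(t+1)N^{2b+5})$, with the following properties.*

*(a) For $j\ne j'$, $K_j^*K_{j'}=K_jK_{j'}^*=0$. All nonzero singular values of $K_j$ equal $\sigma\,3^{-tN\iota(j)/3}$, where $\sigma$ does not depend on $j$.*

*(b) For every position $p$ in the matrix, there are $k(p)\in G$ and $\chi(p)\in\mathbb C$ with $|\chi(p)|=1$ such that $K_j(p)=\chi(p)\varphi(j-k(p))$ for all $j$. If $p$ is uniformly distributed, then so is $k(p)$.*

We apply the lemma to a triadic analogue of the sequence $1/(j-k)$ used in Menshov's examples. For a matrix or kernel $K$, let $K^{>s}$ denote the part of its SVD with singular values larger than $s$. This does not depend on the choice of singular vectors.

**Lemma 8.** *Let $c\ge1$ be an integer, $\Gamma=c\,3^{c-1}/40$, and $t\in\{0,1\}$. There is a real $d\times d$ matrix $K$, with $d\ge9^c$ and entries bounded by $2$, such that $\sup_{s>0}|K^{>s}(p)|\ge\Gamma$ for at least $d^2/48$ positions $p$. Moreover:*

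- *if $t=1$, then $\log\log d\le C\Gamma$, and distinct nonzero singular values of $K$ differ by a factor of at least $3$;*
- *if $t=0$, then $\log\log d\le Cc^2$.*

*Proof.* Take $b=2c$ and $n=3^{c-1}$. Let $\rho(\theta)$ be the last nonzero coordinate of $\theta$ if that coordinate has index at most $c$, and let $\rho(\theta)=0$ in all other cases. Denote by $\mu_{l,e}$ the uniform probability distribution on $\{a\in G:a_1=\dots=a_{l-1}=0,\ a_l=e\}$. Write $\zeta^\rho=1+(\zeta^\rho-1)$ and group the $\theta$ by the index $l$ of their last nonzero coordinate. This gives
$$\varphi=\mathbf 1_{\{0\}}+\sum_{l=1}^c(\mu_{l,-1}-\mu_{l,0}).$$
In particular, $\sum_a\varphi(a)=1$ and $1-\frac1{2n}\le\varphi(0)\le1$.

Set $\gamma(k)=\sum_{j<k}\varphi(j-k)$, so that $|\gamma(k)|\le c$. Let $k$ be uniform on $G$. The event $k+a<k$ has probability $2/3$ for $a\sim\mu_{l,-1}$, because it then means $k_l\ne0$. For $a\sim\mu_{l,0}$, it has probability at most $1/2$ by symmetry. Hence $\mathbb E\gamma(k)\ge c/6$.

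For $l=1,\dots,n$, let $K^{(l)}_j$ be the matrices of Lemma 7 with parameter $tN^{n-l}$. Define
$$K_{\mathbf j}=K^{(1)}_{j_1}\otimes\dots\otimes K^{(n)}_{j_n}\quad(\mathbf j\in G^n),\qquad K=\sum_{\mathbf j}K_{\mathbf j}.$$
The $K_{\mathbf j}$ have mutually orthogonal ranges and co-ranges. Their nonzero singular values are proportional to $3^{-tN\iota(\mathbf j)/3}$, where $\iota(\mathbf j)$ is the lexicographic position in $G^n$.

A uniformly random position $p$ determines a uniformly random $\mathbf k\in G^n$ and a unimodular $\chi$ with $K_{\mathbf j}(p)=\chi\prod_l\varphi(j_l-k_l)$. Thus $|K(p)|=1$. Grouping the $\mathbf j<\mathbf k$ by the first component in which they differ from $\mathbf k$, we find
$$\sum_{\mathbf j<\mathbf k}K_{\mathbf j}(p)=\chi Z,\qquad Z=\sum_{l=1}^n\varphi(0)^{l-1}\gamma(k_l).\tag{4.1}$$
Since $\frac12\le\varphi(0)^{l-1}\le1$, we have $Z\le nc$ and $\mathbb EZ\ge nc/12$. It follows that $Z\ge nc/24$ with probability at least $1/24$.

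For $t=1$, the sums in (4.1) are entries of truncations $K^{>s}$. For $t=0$, we achieve this by first multiplying $K_{\mathbf j}$ by $1-\varepsilon\iota(\mathbf j)$. For small $\varepsilon>0$, this changes all entries by arbitrarily little.

Finally, replace every complex entry by the real $2\times2$ matrix that represents it. This doubles the multiplicities of the singular values and commutes with truncation. At least two of the four new entries have modulus at least $2^{-1/2}$ times the old one. As $24\sqrt2<40$, the lower bound follows. The bounds on $d$ follow from $\log d\le Cn(tN^{n-1}+1)N^{4c+5}$, $N=9^c$, and $c\le n$. ∎

**Remark 1.** For a $d\times d$ matrix $A$, the bounds (3.4) and (2.1) show that the standard Gaussian randomized SVD satisfies
$$\mathbb E\sum_{x,y}\max_r|\widehat A_r(x,y)|^2\le C\operatorname{LL}(d)^2\|A\|_{\mathrm F}^2.$$
By Theorem 4, the matrices of Lemma 8 with $t=1$ attain this order as $c\to\infty$.

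### 4.2 Continuous kernels

**Theorem 9.**

*(a) Let $w_j\ge0$ satisfy $w_j=o((\log\log j)^2)$. There is a continuous kernel on $[0,1]^2$ with $\sum_j\sigma_j^2w_j<\infty$ such that, almost surely, $\sup_r|\widehat\kappa_r|=\infty$ a.e.*

*(b) There is a continuous kernel on $[0,1]^2$ such that $\sup_k|\kappa_k|=\infty$ a.e., for every choice of singular vectors, while almost surely $\widehat\kappa_r\to\kappa$ a.e.*

*Proof.* For (a), use Lemma 8 with $t=1$. For (b), use it with $t=0$ and set $w_j=\operatorname{LL}(j)^2$. In both cases, $\Gamma^{-2}\max_{j\le2d}(1+w_j)\to0$ as $c\to\infty$. We can therefore choose matrices $K_\nu$, with parameters $d_\nu,\Gamma_\nu$, so that $\alpha_\nu=\nu/\Gamma_\nu$ satisfies
$$\alpha_\nu^2\max_{j\le2d_\nu}(1+w_j)\le4^{-\nu},\qquad d_\nu\ge d_1+\dots+d_{\nu-1}.\tag{4.2}$$
We also require that $6\alpha_\nu$ be smaller than every nonzero singular value of $\alpha_\mu K_\mu/d_\mu$ for $\mu<\nu$.

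Let $\psi$ be the piecewise linear function that takes the values $0,-1,1,1,-1,0$, multiplied by $\sqrt{15/7}$, at $0,\frac15,\dots,1$. It has unit norm, is orthogonal to affine functions, and exceeds one on the middle fifth of $[0,1]$.

Divide $[0,1]$ into $d_1$ equal cells of generation $1$. Recursively, divide each fifth of a cell of generation $\nu-1$ into $d_\nu$ equal cells of generation $\nu$. Let $p_\nu(x)\in\{1,\dots,d_\nu\}$ be the position, within this subdivision, of the cell containing $x$. Let $\psi_\nu$ consist of a horizontally rescaled copy of $\psi$ on every cell of generation $\nu$.

The functions $\sqrt{d_\nu}\,\psi_\nu\mathbf 1_{\{p_\nu=a\}}$ are continuous, and they are affine on all cells of later generations. As $\nu$ and $a$ vary, they therefore form an orthonormal system. Define
$$\kappa(x,y)=\sum_\nu\alpha_\nu\,\psi_\nu(x)\psi_\nu(y)\,K_\nu\big(p_\nu(x),p_\nu(y)\big).$$
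The series converges uniformly, so $\kappa$ is continuous.

The nonzero singular values of $\kappa$ are those of the matrices $\alpha_\nu K_\nu/d_\nu$, whose Frobenius norms are at most $2\alpha_\nu$. Hence these groups of singular values appear in the order of $\nu$, separated by factors of at least $3$, and the $\nu$th group has indices at most $2d_\nu$. By (4.2), $\sum_j\sigma_j^2w_j<\infty$.

Let $B_\nu$ be the set of $(x,y)$ for which $(p_\nu(x),p_\nu(y))$ is one of the positions from Lemma 8 and both $x$ and $y$ lie in the middle fifths of their cells of generation $\nu$. These sets depend on disjoint digits of a mixed-radix expansion. They are thus independent under Lebesgue measure, and each has measure at least $1/1200$. By the Borel–Cantelli lemma, almost every point belongs to infinitely many of them. At a point of $B_\nu$, two of the truncations $\kappa^{>s}$ differ by at least $\alpha_\nu\Gamma_\nu=\nu$. Therefore $\sup_s|\kappa^{>s}|=\infty$ a.e.

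Together with Theorem 6, this proves (b). In case (a), any two distinct nonzero singular values differ by a factor of at least $3$, so every $\kappa^{>s}$ is one of the $\kappa_{k_m}$. The claim follows from Lemma 1 and Theorem 5. ∎

The divergence in (b) is of the kind found by Körner [11]. What (b) adds is that the randomized SVD of the same kernel converges.

## 5 Positive semi-definite kernels and the Nyström approximation

Let $\kappa$ be a continuous, symmetric, positive semi-definite kernel on $[0,1]^2$, with integral operator $\mathcal T$. By Mercer's theorem, $\kappa_k\to\kappa$ uniformly.

The same holds for the Nyström approximation $\mathcal T^{1/2}P_r\mathcal T^{1/2}$ of [12], in which $P_r$ comes from Algorithm 1 applied to $\mathcal T^{1/2}$. Its kernel is $\sum_{i\le r}f_i\otimes f_i$ with $f_i=\mathcal T^{1/2}q_i$. By (1.1), the $q_i$ almost surely form an orthonormal basis of the closure of the range of $\mathcal T$. The $f_i$ then form an orthonormal basis of the reproducing kernel Hilbert space, and the standard argument applies: $\sum_if_i(x)^2=\kappa(x,x)$ converges uniformly by Dini's theorem, and the Cauchy–Schwarz inequality handles $x\ne y$.

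The randomized SVD behaves differently. In particular, Theorem 5 has no counterpart for uniform convergence.

**Theorem 10.** *There is a continuous positive semi-definite kernel on $[0,1]^2$ for which $\sup_r\|\widehat\kappa_r\|_{L^\infty}=\infty$ almost surely.*

*Proof.* Let $\phi_j$ be hat functions of height one, with peaks $x_j$ and disjoint supports. The kernel $\kappa=\sum_j\lceil j/2\rceil^{-1/4}\phi_j\otimes\phi_j$ is continuous, and $u_j=v_j=\phi_j/\|\phi_j\|$. Choose the widths so that $\sigma_{2\nu}=\sigma_{2\nu-1}/\nu$ and $\sigma_{2\nu+1}=\varepsilon_\nu\sigma_{2\nu}$, with $0<\varepsilon_\nu\le1/2$ to be fixed. The supports fit into $[0,1]$ if $\sigma_1$ is small. For $r=2\nu-1$,
$$\widehat\kappa_r(x_{r+1},x_r)=\nu^{-1/4}\sqrt{\sigma_r/\sigma_{r+1}}\,\langle u_{r+1},P_ru_r\rangle=\nu^{1/4}\langle u_{r+1},P_ru_r\rangle,\tag{5.1}$$
and $\widehat\kappa_r$ is continuous near this point.

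Write $z_i=\sum_j\omega_{ji}\sigma_ju_j$ with independent standard normal $\omega_{ji}$. The matrix $[\omega_{ji}]_{j<r,\,i\le r}$ almost surely has full row rank. Let $w$ be a unit vector in its null space, and set $g_j=\sum_i\omega_{ji}w_i$ and $t_\nu=g_{r+1}/(\nu g_r)$. Conditionally on the rows $j<r$, the variables $g_r,g_{r+1}$ are independent and standard normal. Hence the $\nu t_\nu$ are independent Cauchy variables.

The range of $P_r$ contains a vector $u_r+t_\nu u_{r+1}+O(\varepsilon_\nu)$ and, for each $j<r$, a vector $u_j+O(\varepsilon_{\nu-1})$. Because $\sigma_{j+2}\le\sigma_j/2$, the implied constants can be taken to be finite random variables that do not depend on the choice of the $\varepsilon_\mu$. Consequently, if $\varepsilon_{\nu-1}$ and $\varepsilon_\nu$ are below a threshold depending only on $\nu$, then
$$\Big|\langle u_{r+1},P_ru_r\rangle-\frac{t_\nu}{1+t_\nu^2}\Big|\le\frac15$$
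with probability at least $1-2^{-\nu}$. Fix the $\varepsilon_\nu$ accordingly.

The events $1\le t_\nu\le2$ are independent and have probabilities of order $1/\nu$. By the two Borel–Cantelli lemmas, almost surely (5.1) is at least $\nu^{1/4}/5$ for infinitely many $\nu$. ∎

## 6 Conclusions

As far as a.e. convergence is concerned, the isotropic randomized SVD is equivalent to Cesàro summation of the exact SVD. It is therefore never worse than truncation in this sense, and for some continuous kernels it is strictly better. The weight $(\log\log j)^2$ marks the exact threshold for a.e. convergence, while uniform convergence can fail even under the hypotheses of Mercer's theorem.

The analysis relies on the samples having covariance $\mathcal A\mathcal A^*$, so that each step sees the covariance of the current residual. We do not know which summation methods arise from the non-isotropic sketches of [2] or the non-Gaussian sketches of [14].

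## Appendix A. Matrices with prescribed singular values and entries

We prove Lemma 7 by starting from matrices that satisfy (a) and multiplying them on both sides by isometries that produce (b). The isometries adapt ideas from non-local quantum computation: the garden-hose model [3], and Speelman's technique [15] of tracking the corrections created by one such protocol with a larger one. The argument below uses only linear algebra.

*Step 1: singular values.* List affine forms $\lambda_i(j)=a_i\cdot j+b_i$, $i=1,\dots,L$, on $G$ as follows. For every $a,j'\in G$, include $t(N-1-\iota(j'))$ copies of $j\mapsto a\cdot(j-j')$. Then $L\le tN^3$. For $j\ne j'$, exactly $2N/3$ values of $a$ give a nonzero result. Therefore
$$w(j):=\#\{i:\lambda_i(j)\ne0\}=\text{const}+\tfrac23tN\iota(j).$$
For $x=(x_0,\dots,x_L)$ and $y=(y_0,\dots,y_L)$ in $X=G\times\mathbb F_3^L$, define
$$B_j(x,y)=\zeta^{\,j\cdot(x_0+y_0)+\sum_i\lambda_i(j)x_iy_i}.$$
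This matrix is the Kronecker product of the rank-one matrix $[\zeta^{j\cdot(x_0+y_0)}]$ with $w(j)$ Fourier matrices and $L-w(j)$ all-ones matrices of order three. Its nonzero singular values thus equal $N3^{L-w(j)/2}$. The rank-one factors make the ranges and co-ranges orthogonal for different $j$. Hence the $B_j$ satisfy (a).

Up to a unimodular factor independent of $j$, we have $B_j(x,y)=\zeta^{j\cdot g}$, where
$$g=x_0+y_0+\sum_{i=1}^Lx_iy_ia_i\in G.$$

*Step 2: computing $g$ with permutations.* Let $S_0=G\times\mathbb F_3$ and $T=2L+2$. Define permutations $\pi^0_1,\dots,\pi^0_T$ of $S_0$ as follows.

- The first two add $x_0$ and $y_0$, respectively, to the first component.
- For $i=1,\dots,L$, the map $\pi^0_{2i+1}$ adds $x_i-x_{i-1}$ to the second component (just $x_1$ if $i=1$).
- For $i=1,\dots,L$, we set $\pi^0_{2i+2}(\alpha,\beta)=(\alpha+\beta y_ia_i,\beta)$.

The odd permutations depend only on $x$, and the even ones only on $y$. Applied in order to $0\in S_0$, they produce a state with first component $g$.

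*Step 3: labels.* For $0\le m\le2b$, let $S_m=S_0\times G^m$. Let $\Lambda$ be the $\mathbb F_3$-vector space of tuples
$$u=\big(\theta,\ (u^m_\ell(s))_{0\le m\le2b,\ 1\le\ell\le T,\ s\in S_m}\big)$$
with all components in $G$. In addition, set $u_0^m(0)=\theta$ and $u_0^m(s)=0$ for $s\ne0$. Given $(x,y,u)$, define labels $e^m_\ell:S_m\to G$ and permutations $\pi^m_\ell$ of $S_m$ recursively in $m$ by
$$e^m_\ell(s)=u^m_\ell(\pi^m_\ell s)-u^m_{\ell-1}(s),\qquad\pi^{m+1}_\ell(s,a)=\big(\pi^m_\ell s,\ a+e^m_\ell(s)\big).\tag{A.1}$$
The collection $e'$ of labels with odd $\ell$ depends only on $(x,u)$. The collection $e''$ of labels with even $\ell$ depends only on $(y,u)$.

Fix $x$ and $y$. The labels determine all the permutations, and together with $\theta$ they determine $u$ through (A.1). By counting, $u\mapsto(\theta,e',e'')$ is a bijection.

Now fix the labels as well and let $\theta$ vary. Consider the paths $s^m_\ell=\pi^m_\ell\cdots\pi^m_1(0)$, with $s_0^m=0$. Each component $u^m_\ell(s^m_\ell)$ equals $\theta$ plus a constant, and all components off these paths are constant. More precisely, with $E_m=\sum_\ell e^m_\ell(s^m_{\ell-1})$, (A.1) gives
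$$u^m_T(s^m_T)=\theta+E_m,\qquad s^m_T=(s^0_T,E_0,\dots,E_{m-1}).\tag{A.2}$$

*Step 4: a telescoping phase.* Write $\Delta_af=f-f(\cdot+a)$ and define $\Phi:\Lambda\to\mathbb F_3$ by
$$\Phi(u)=\sum_{m=0}^{2b}\ \sum_{s=(\alpha,\beta,c_0,\dots,c_{m-1})\in S_m}(\Delta_{c_0}\cdots\Delta_{c_{m-1}}\rho)\big(u^m_T(s)+\alpha\big).$$
This function does not depend on $x$ or $y$.

For fixed $x,y,e',e''$, put $\rho_m=\Delta_{E_0}\cdots\Delta_{E_{m-1}}\rho$. Every function $\mathbb F_3^b\to\mathbb F_3$ is a polynomial of degree at most $2b$, and each difference lowers the degree. Hence $\rho_{2b+1}=0$. Since $\rho_m(\cdot+E_m)=\rho_m-\rho_{m+1}$, it follows from (A.2) that, as a function of $\theta$,
$$\Phi(u)=\text{const}+\sum_{m=0}^{2b}\rho_m(\theta+g+E_m)=\text{const}+\rho(\theta+g).\tag{A.3}$$

*Step 5: the isometries.* Let $U$ have columns indexed by $(x,u)\in X\times\Lambda$ and rows indexed by triples $(x,e',\xi)$ with $\xi\in\Lambda$. The column $(x,u)$ has the entry $|\Lambda|^{-1/2}\zeta^{\xi\cdot u}$ in each row $(x,e'(x,u),\xi)$ and is zero elsewhere. By orthogonality of characters, $U^*U=I$. Define $V$ in the same way from the even labels, and set
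$$K_j=\frac{|\Lambda|}{N}\,U\,(B_j\otimes W_j)\,V^{\mathsf T},\qquad W_j=\operatorname{diag}\big(\zeta^{\,j\cdot\theta+\Phi(u)}\big)_{u\in\Lambda}.$$
Since $W_j$ is unitary and $U,V$ are isometries independent of $j$, the $K_j$ inherit (a) from the $B_j$. They are square because $T$ is even. Their order is at most $|X||\Lambda|^2\le\exp(C(t+1)N^{2b+5})$.

It remains to verify (b). The entry of $K_j$ in row $(x,e',\xi)$ and column $(y,e'',\xi')$ is
$$\frac1N\,B_j(x,y)\sum_u\zeta^{\,j\cdot\theta+\Phi(u)+(\xi+\xi')\cdot u},$$
where the sum runs over the $N$ tuples $u$ with labels $e',e''$. By Step 3, these tuples satisfy $(\xi+\xi')\cdot u=\text{const}-k\cdot\theta$. Here $-k\in G$ is the sum of the components of $\xi+\xi'$ that correspond to $\theta$ and to the paths. In particular, $k$ is uniformly distributed when $\xi$ is.

By (A.3), there is a unimodular $\chi_0$, independent of $j$, such that the entry equals
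$$\chi_0\,\zeta^{j\cdot g}\,\frac1N\sum_{\theta\in G}\zeta^{(j-k)\cdot\theta+\rho(\theta+g)}=\chi_0\,\zeta^{k\cdot g}\,\varphi(j-k).$$
This proves (b) and completes the proof of Lemma 7. ∎
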